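\documentclass[10pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{stepassumption}{Step Assumption}
\newtheorem{modelassumption}{Model Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\philow}{\phi_{\mathrm{low}}}

\title{A Short Complexity Proof for an Exact Penalty Method
  in Equality-Constrained Nonlinear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short, self-contained proof of the worst-case complexity bound for the exact \(\ell_2\)-penalty method of Gollier, Diouane and Orban.
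  For a bounded penalty parameter, those authors show that the method reaches an \(\epsilon\)-approximate first-order point within \(\bigO(|\log \epsilon|\,\epsilon^{-2})\) inner iterations.
  Our proof consists of one potential function, which loses at least one unit whether a step is accepted or rejected, and one geometric sum.
  It needs neither an upper bound on the regularization parameter nor separate counts of successful and unsuccessful iterations.
  It also uses fewer assumptions and sharpens the bound to \(\bigO(\epsilon^{-2})\), with no change to the method.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider the problem
\begin{equation}
  \label{eq:nlp}
  \underset{x \in \R^n}{\text{minimize}} \ f(x) \quad \text{subject to} \ c(x) = 0,
\end{equation}
with continuously differentiable, possibly nonconvex, \(f : \R^n \to \R\) and \(c : \R^n \to \R^m\).
The method of \citet{gdo}, which underlies the solver Penelopt, approximately minimizes the penalty functions
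\[
  \phi_k(x) \coloneqq f(x) + \tau_k \|c(x)\|_2, \qquad 0 < \tau_1 \leq \tau_2 \leq \cdots,
\]
by adaptive quadratic regularization.
Their main theorem \citep[Section~4.2]{gdo} bounds the total number of inner iterations by \(\bigO(|\log \epsilon|\,\epsilon^{-2})\) when the penalty parameter is bounded.

The original proof first bounds the regularization parameter uniformly.
It then counts the successful iterations and the unsuccessful ones, completing both counts by reference to \citep{abo}.
Finally, it counts the outer iterations and multiplies by the cost of the most expensive subproblem.
Our contributions are as follows:
\begin{enumerate}
  \item We replace the entire analysis of the inner loop by the inequality \(V_{l+1} \leq V_l - 1\) for a nonnegative potential \(V_l\), and we invoke no external result;
  \item We dispense with the linear equation that \citep{gdo} imposes on the step and the multiplier, with the class of very successful iterations, and with all upper limits in the regularization update;
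  \item We handle the outer loop by one geometric sum, which removes the factor \(|\log \epsilon|\).
\end{enumerate}

Section~\ref{sec:algorithm} recalls the method, and Section~\ref{sec:convergence} contains the whole proof.
Section~\ref{sec:bounded}, on which the proof does not depend, shows why the assumption of a bounded penalty parameter has to be kept.

\subsection*{Related Work}

\citet{cgt} obtain an \(\bigO(\epsilon^{-2})\) bound for a first-order exact penalty method with bounded penalty parameters.
\citet{dgo} analyze and implement the proximal \(\ell_2\)-penalty method from which that of \citep{gdo} descends.
The order \(\epsilon^{-2}\) is thus familiar for exact penalty methods.
For the method studied here, we know of no analysis other than the original one.

The devices that we use are not new.
\citet{cs}, building on work that includes \citep{bcms}, analyze adaptive methods through a potential that combines the objective and the step size and decreases on every iteration.
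Their deterministic framework still requires a uniform bound on the step size parameter.
We avoid that requirement by means of a truncated logarithm, a term that \citet[Equation~(8)]{aag} use in their potential for an evolution strategy.
The estimate showing that a step can only be rejected when the regularization is small is standard, and appears in \citep[Section~4.1]{gdo}.
Summing geometrically growing subproblem costs is also standard; see, e.g., \citet{xu} for augmented Lagrangian methods.
Our contribution is to combine these devices into a shorter proof of a sharper bound.

\subsection*{Notation}

The Jacobian of \(c\) is \(J\).
The indices \(k\) and \(l\) count outer and inner iterations, respectively, and \(\nabla f_l\), \(c_l\) and \(J_l\) are values at the inner iterate \(x_l\).
As in the theorem of \citep{gdo}, the final primal and dual tolerances have a common value \(\epsilon > 0\).
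All other algorithmic constants, and all constants in the assumptions, are independent of \(k\), \(l\) and \(\epsilon\).

\section{Algorithm Description}
\label{sec:algorithm}

\subsection{The Outer Loop}

The goal is to find a pair \((x_k, y_k)\) such that
\begin{equation}
  \label{eq:stop}
  \|\nabla f(x_k) + J(x_k)^T y_k\|_\infty \leq \epsilon
  \quad \text{and} \quad
  \|c(x_k)\|_\infty \leq \epsilon.
\end{equation}
Algorithm~\ref{alg:outer} is the outer loop of \citep{gdo}.
We leave the starting points \(x_{k,0}\) unspecified, so that the extrapolation of \citep[Section~3.2]{gdo} is covered.
The original also tests for local infeasibility, and tests~\eqref{eq:stop} at the initial and extrapolated pairs.
We omit those exits because they can only shorten a run.

\begin{algorithm}[ht]
  \caption{Outer loop of \citep{gdo}.}
  \label{alg:outer}
  \begin{algorithmic}[1]
    \Require \(\tau_1 > 0\); \(\tau_{\min} > 0\); \(\mu \in (0,1)\); \(\epsilon_D^1 \geq \epsilon\); \(\epsilon_P^1 \geq \epsilon\).
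    \For{\(k = 1, 2, \ldots\)}
      \State Run Algorithm~\ref{alg:inner} from a point \(x_{k,0}\) to obtain \((x_k, y_k)\). If~\eqref{eq:stop} holds, \textbf{stop}.
      \If{\(\|c(x_k)\|_\infty > \epsilon_P^k\)}
        \State \(\tau_{k+1} \coloneqq \max(\tau_k + \tau_{\min}, \|y_k\|_1)\), \quad \(\epsilon_D^{k+1} \coloneqq \epsilon_D^1\), \quad \(\epsilon_P^{k+1} \coloneqq \epsilon_P^k\).
      \Else
        \State \(\tau_{k+1} \coloneqq \tau_k\), \quad \(\epsilon_D^{k+1} \coloneqq \max(\mu \epsilon_D^k, \epsilon)\), \quad \(\epsilon_P^{k+1} \coloneqq \max(\mu \epsilon_P^k, \epsilon)\).
      \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

\subsection{The Inner Loop}

Given a symmetric matrix \(H_l\) and a regularization parameter \(\sigma_l > 0\), inner iteration \(l\) produces a step \(s_l\) and a multiplier estimate \(y_{l+1}\).
We denote the predicted decrease and the dual residual by
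\[
  p_l \coloneqq \tau_k \|c_l\|_2 - \nabla f_l^T s_l - \tau_k \|c_l + J_l s_l\|_2,
  \qquad
  r_l \coloneqq \|\nabla f_l + J_l^T y_{l+1}\|_\infty.
\]
In this notation, the simple and Cauchy decrease conditions of \citep{gdo} read as follows.

\begin{stepassumption}
  \label{ass:step}
  There is \(\eta_C > 0\) such that, on every inner iteration,
  \begin{align}
    p_l & \geq \tfrac12 s_l^T (H_l + \sigma_l I) s_l, \label{eq:simple} \\
    p_l & \geq \tfrac12 \eta_C \min(1, r_l^2). \label{eq:cauchy}
  \end{align}
\end{stepassumption}

The analysis in \citep{gdo} also assumes that
\begin{equation}
  \label{eq:stationarity}
  (H_l + \sigma_l I) s_l = -\nabla f_l - J_l^T y_{l+1},
\end{equation}
which we do not need.

\begin{algorithm}[ht]
  \caption{Inner loop of \citep{gdo}, with a more permissive update of \(\sigma_l\).}
  \label{alg:inner}
  \begin{algorithmic}[1]
    \Require \(x_0 = x_{k,0}\); \(\sigma_0 \geq \sigma_{\min} > 0\); \(\eta_1 \in (0,1)\); \(0 < \gamma_3 \leq 1 < \gamma_1\).
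    \For{\(l = 0, 1, \ldots\)}
      \State Select \(H_l\), \(s_l\) and \(y_{l+1}\). If \(r_l \leq \epsilon_D^k\), \textbf{return} \((x_l, y_{l+1})\).
      \State \(\rho_l \coloneqq \bigl(\phi_k(x_l) - \phi_k(x_l + s_l)\bigr) / p_l\).
      \If{\(\rho_l \geq \eta_1\)}
        \State Set \(x_{l+1} \coloneqq x_l + s_l\) and pick \(\sigma_{l+1} \geq \gamma_3 \sigma_l\). \Comment{Accepted step.}
      \Else
        \State Set \(x_{l+1} \coloneqq x_l\) and pick \(\sigma_{l+1} \geq \gamma_1 \sigma_l\). \Comment{Rejected step.}
      \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

The three-way update of \(\sigma_l\) in \citep{gdo} is a special case of Algorithm~\ref{alg:inner}.
So are the further increases of \(\sigma_l\), and the choice of \(\sigma_0\), described in \citep[Sections~5.2 and~6.2]{gdo}.

\section{Convergence Analysis}
\label{sec:convergence}

Let \(N_k\) be the number of inner iterations in outer iteration \(k\), including the one that returns.
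In the notation of \citep{gdo}, \(N_k = |\mathcal{S}_k(\epsilon_D^k)| + |\mathcal{U}_k(\epsilon_D^k)| + 1\).
We bound \(N_k\), and then sum over \(k\).

\subsection{Convergence of the Inner Loop}

The two model assumptions are those of \citep{gdo}.

\begin{modelassumption}
  \label{ass:model}
  There is \(\kappa_m > 0\) such that \(|\phi_k(x_l + s_l) - \phi_k(x_l) + p_l| \leq \kappa_m \|s_l\|_2^2\) on every inner iteration.
\end{modelassumption}

\begin{modelassumption}
  \label{ass:hessian}
  There is \(\kappa_H > 0\) such that \(\|H_l\|_2 \leq \kappa_H\) on every inner iteration.
\end{modelassumption}

We write \(\log^+ t \coloneqq \max(0, \log_{\gamma_1} t)\) and \(\delta_k \coloneqq \min(1, \epsilon_D^k)\), and we set
\[
  \sigma_* \coloneqq \kappa_H + \frac{2 \kappa_m}{1 - \eta_1},
  \qquad
  a \coloneqq \frac{1 + \log^+(1/\gamma_3)}{\tfrac12 \eta_1 \eta_C},
  \qquad
  b \coloneqq 1 + \log^+ \frac{\gamma_1 \sigma_*}{\sigma_{\min}}.
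\]

\begin{lemma}
  \label{lem:inner}
  Suppose that Step Assumption~\ref{ass:step} and Model Assumptions~\ref{ass:model} and~\ref{ass:hessian} hold, and that \(\phi_1 \geq \philow\) on \(\R^n\) for some \(\philow \in \R\).
  Then every call to Algorithm~\ref{alg:inner} returns, and
  \[
    N_k \leq \bigl( a \, (\phi_k(x_{k,0}) - \philow) + b \bigr) \, \delta_k^{-2}.
  \]
\end{lemma}

\begin{proof}
  Since \(\phi_k \geq \phi_1 \geq \philow\), the potential
  \[
    V_l \coloneqq a \, \frac{\phi_k(x_l) - \philow}{\delta_k^2} + \log^+ \frac{\gamma_1 \sigma_*}{\sigma_l}
  \]
  is nonnegative.
  Suppose that iteration \(l\) does not return.
  Then \(r_l > \delta_k\), and~\eqref{eq:cauchy} gives \(p_l \geq \tfrac12 \eta_C \delta_k^2 > 0\).
  We claim that \(V_{l+1} \leq V_l - 1\).

  If the step is accepted, \(\phi_k\) falls by at least \(\eta_1 p_l\), so the first term of \(V_l\) falls by at least \(1 + \log^+(1/\gamma_3)\).
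  The second term rises by at most \(\log^+(1/\gamma_3)\), because \(\sigma_{l+1} \geq \gamma_3 \sigma_l\).

  If the step is rejected, the first term does not change.
  By~\eqref{eq:simple} and the two model assumptions,
  \[
    \tfrac12 (1 - \eta_1) (\sigma_l - \kappa_H) \|s_l\|_2^2
    \leq (1 - \eta_1) p_l
    < (1 - \rho_l) p_l
    \leq \kappa_m \|s_l\|_2^2,
  \]
  which forces \(\sigma_l < \sigma_*\).
  The second term therefore exceeds \(1\), and it falls by at least \(1\) because \(\sigma_{l+1} \geq \gamma_1 \sigma_l\).

  Hence at most \(V_0\) iterations fail to return, and \(N_k \leq V_0 + 1\).
  The stated bound follows from \(\sigma_0 \geq \sigma_{\min}\) and \(\delta_k \leq 1\).
\end{proof}

\subsection{Convergence of the Outer Loop}

Let \(E \coloneqq \max(\epsilon_D^1, \epsilon_P^1)\).

\begin{theorem}
  \label{thm:total}
  In addition to the assumptions of Lemma~\ref{lem:inner}, suppose that \(\{x_{k,0}\}\) is bounded and that there is \(\bar\tau > 0\) such that
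  \begin{equation}
    \label{eq:threshold}
    \tau_k \geq \bar\tau \quad \Longrightarrow \quad \|c(x_k)\|_\infty \leq \epsilon.
  \end{equation}
  Then \(\Delta \coloneqq \sup_k \phi_k(x_{k,0}) - \philow\) is finite, Algorithm~\ref{alg:outer} stops at a pair satisfying~\eqref{eq:stop}, and
  \begin{equation}
    \label{eq:total}
    \sum_k N_k \leq
    \left( 1 + \left\lceil \frac{\bar\tau}{\tau_{\min}} \right\rceil \right)
    \frac{(a \Delta + b) \, E^2}{\delta_1^2 \, \mu^2 (1 - \mu^2)} \, \epsilon^{-2}.
  \end{equation}
  In particular, if \(\tau_k\) and \(x_{k,0}\) are bounded independently of \(\epsilon\), then \(\sum_k N_k = \bigO(\epsilon^{-2})\).
\end{theorem}

\begin{proof}
  Call a \emph{phase} a maximal run of outer iterations with the same penalty parameter.
  An increase of \(\tau_k\) requires \(\|c(x_k)\|_\infty > \epsilon_P^k \geq \epsilon\), hence \(\tau_k < \bar\tau\), and it adds at least \(\tau_{\min}\).
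  There are thus at most \(1 + \lceil \bar\tau / \tau_{\min} \rceil\) phases.
  In particular, \(\tau_k\) takes finitely many values, and \(\Delta < \infty\) by continuity of \(f\) and \(c\).

  Number the outer iterations of one phase by \(j = 0, 1, \ldots\).
  If iteration \(k\) has number \(j\), then
  \[
    \epsilon_D^k = \max(\mu^j \epsilon_D^1, \epsilon),
    \qquad
    \epsilon \leq \epsilon_P^k \leq \max(\mu^j \epsilon_P^1, \epsilon),
    \qquad
    \delta_k \geq \mu^j \delta_1.
  \]
  Let \(j_\epsilon \geq 0\) be the integer such that \(\mu \epsilon < \mu^{j_\epsilon} E \leq \epsilon\).
  If the phase reaches \(j = j_\epsilon\), both tolerances equal \(\epsilon\), so that either~\eqref{eq:stop} holds or \(\tau_k\) increases.
  Either way, the phase ends.
  By Lemma~\ref{lem:inner}, its number of inner iterations is at most
  \[
    \frac{a \Delta + b}{\delta_1^2} \sum_{j=0}^{j_\epsilon} \mu^{-2j}
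    \leq \frac{a \Delta + b}{\delta_1^2} \, \frac{\mu^{-2 j_\epsilon}}{1 - \mu^2}
    \leq \frac{(a \Delta + b) \, E^2}{\delta_1^2 \, \mu^2 (1 - \mu^2)} \, \epsilon^{-2}.
  \]
  Adding the phases gives~\eqref{eq:total}.
  The run is therefore finite, and its only exit is~\eqref{eq:stop}.
  Finally, bounds on \(\tau_k\) and \(x_{k,0}\) that are independent of \(\epsilon\) yield such a bound on \(\Delta\).
\end{proof}

Theorem~\ref{thm:total} contains the main theorem of \citep{gdo}.
That theorem is stated for a bounded penalty parameter, which its proof uses in the form \(\tau_k \leq \bar\tau\).
Then \(\Delta \leq \sup_k \bigl( f(x_{k,0}) + \bar\tau \|c(x_{k,0})\|_2 \bigr) - \philow\), and the right-hand side is exactly the constant that enters the original \(\bigO(|\log \epsilon|\,\epsilon^{-2})\) bound.

\section{Role of the Bounded Penalty Parameter}
\label{sec:bounded}

Condition~\eqref{eq:threshold} limits the number of increases of \(\tau_k\), but the last one can overshoot \(\bar\tau\) through the term \(\|y_k\|_1\).
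This is harmless if \(\|y_k\|_1 \leq Y\) for a constant \(Y\), since then \(\tau_k \leq \max(\tau_1, \bar\tau + \tau_{\min}, Y)\).
In general, however, the uniform bound on \(\tau_k\) used in \citep{gdo} does not follow from~\eqref{eq:threshold}.
The next example shows that no proof can do without it.

\begin{example}
  Let \(x = (u, v)\), \(f(x) = \tfrac12 v^2\) and \(c(x) = (u, 0)\), so that \(\philow = 0\).
  Take \(\tau_1 = \tau_{\min} = \eta_C = 1\), \(\epsilon \leq \epsilon_D^1 = \epsilon_P^1 = \tfrac12\), \(H_l = \operatorname{diag}(0, 1)\) and \(\sigma_l = 1\).
  At a point \((u, 0)\), the step \(s_l = (t, 0)\) and the multiplier \(y_{l+1} = (-t, w)\) satisfy~\eqref{eq:stationarity} for every \(w\), and
  \[
    r_l = |t|, \qquad p_l = \tau_k (|u| - |u + t|) = \phi_k(x_l) - \phi_k(x_l + s_l).
  \]
  For such steps, the model assumptions hold with \(\kappa_m = \kappa_H = 1\), no rejection occurs, and Step Assumption~\ref{ass:step} reduces to \(p_l \geq \tfrac12 t^2\).

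  Fix an integer \(M \geq 1\).
  Start the first inner loop at \((2, 0)\) with \(t = 0\) and \(w = 8M\).
  It returns at once, and \(\tau_2 = 8M\).
  Start the second inner loop at \((2, 0)\) as well; the extrapolation of \citep{gdo} does not move this point, and the infeasibility test is not triggered.
  Let this loop visit
  \[
    u_l = (-1)^l (2 - l/M) \quad (0 \leq l \leq M), \qquad u_{M+1} = 0.
  \]
  Each of these \(M + 1\) steps has \(1 \leq |t| \leq 4\) and \(p_l \geq 8\), so it is admissible and the loop does not return.
  A zero step at the origin then ends the run with~\eqref{eq:stop}.
  Thus~\eqref{eq:threshold} holds with \(\bar\tau = 2\), and neither the constants nor the starting points depend on \(M\).
  Yet \(N_2 = M + 2\), and we may take, for instance, \(M = \lceil \epsilon^{-3} \rceil\).
\end{example}

The example concerns the steps that the assumptions allow.
We do not claim that Penelopt would compute them.

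\section{Conclusion}
\label{sec:conclusion}

One potential function and one geometric sum prove the complexity theorem of \citet{gdo}, and show that its logarithmic factor is unnecessary.

Like the original analysis, ours treats the monotone acceptance rule and the tolerance updates of Algorithm~\ref{alg:outer}.
It does not address the nonmonotone rules or the residual-based tolerances of the implementation.
An analysis of the method with unbounded penalty parameters would, by Section~\ref{sec:bounded}, require further control of the steps or of the multiplier estimates.

\section*{AI Usage Disclosure}
This paper, including its proofs, was written by Claude (Anthropic).

\end{document}
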